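# One Set Is Enough: Combinatorial Witnesses for Minimum Degree MSTs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravi and Singh approached the minimum degree minimum spanning tree problem by replacing combinatorial witness sets with a stronger linear programming bound. We ask how much a single witness set can certify. We prove that if, for every vertex set $W$, some MST has average degree at most an integer $\Delta$ on $W$, then some MST has maximum degree at most $\Delta+1$. The same holds for individual degree bounds, and any one chosen vertex can be made to meet its bound. For MSTs, this gives the degree guarantee of Singh and Lau under a hypothesis strictly weaker than LP feasibility. The proof splits the degree bounds integrally among the cost classes. It is topological and does not give a polynomial time algorithm. We also show that the traditional witness, which counts an edge inside $W$ only once, has a worst-case additive gap of exactly two.

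## 1 Introduction

An instance of the minimum degree minimum spanning tree (MDMST) problem consists of a connected graph $G=(V,E)$, edge costs $c$, and an integer bound $B_v\ge0$ for each vertex $v$. We seek an MST that respects the bounds. The problem is NP-hard, so one settles for a dichotomy: either an MST exceeds the bounds only slightly, or a certificate shows that no MST respects them.

The simplest certificate is a set of vertices that cannot carry its total load. For $W\subseteq V$ and a tree $T$, write $B(W)=\sum_{v\in W}B_v$ and $\deg_T(W)=\sum_{v\in W}\deg_T(v)$. Let $\mathrm{inc}_T(W)$ be the number of edges of $T$ with at least one end in $W$. We call $W$

- a *degree witness* if $\deg_T(W)>B(W)$ for every MST $T$;
- an *edge witness* if $\mathrm{inc}_T(W)>B(W)$ for every MST $T$.

Every edge witness is a degree witness. Either property of a given $W$ can be checked by one run of Kruskal's algorithm with suitable tie-breaking.

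We say that *the LP is feasible* if some convex combination of MSTs respects all the bounds. In that case there is no witness of either kind, but the converse is false. The question of this paper is what the mere absence of a witness guarantees.

### 1.1 Previous Work

When all costs are equal, the absence of an edge witness guarantees a tree with degrees at most $B_v+1$. This goes back to Win [20] and to Fürer and Raghavachari [11]. Ellingham and Zha [9] extended the argument to the problem of connecting the components of a given forest.

For general costs, Fischer [10] and Chaudhuri, Rao, Riesenfeld and Talwar [7,8] used witnesses that count the edges forced to touch $W$. Their guarantees include $\Delta^*+O(\log n/\log\log n)$ and $2\Delta^*+o(\Delta^*)$, where $\Delta^*$ is the least maximum degree of an MST.

Ravi and Singh [17] turned to the LP and obtained degrees at most $B_v+k$, where $k$ is the number of distinct costs in an MST. They use a fractional solution to divide $B_v$ among the cost classes, and solve the classes from the most expensive down. They close by observing that the loss would be only one if this division were integral.

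Goemans [12] obtained $B_v+2$, and Singh and Lau [18] obtained $B_v+1$. Both algorithms apply to the more general problem of finding a cheapest tree under degree bounds. Király, Lau and Singh [15] extended the latter result to matroid bases. All three analyses start from a feasible LP.

### 1.2 Our Results and Techniques

Our main theorem says that, for the existence of a $B_v+1$ tree, single sets are all one needs to check.

**Theorem 1.** *Suppose an MDMST instance has no degree witness. Then for every $r\in V$ there is an MST $T$ with $\deg_T(r)\le B_r$ and $\deg_T(v)\le B_v+1$ for all $v\in V$.*

In particular, every connected weighted graph satisfies
$$\lceil\omega\rceil\le\Delta^*\le\lceil\omega\rceil+1,\qquad\text{where}\quad \omega=\max_{\emptyset\ne W\subseteq V}\ \min_{T\text{ an MST}}\frac{\deg_T(W)}{|W|}.$$

The hypothesis of Theorem 1 is strictly weaker than LP feasibility. Also, unlike the theorem of Singh and Lau, it has no analogue for general matroid bases. We show both facts in Section 2.

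Counting an edge inside $W$ twice is essential, as the next theorem shows.

**Theorem 2.** *There is a polynomial time algorithm that returns either an edge witness or an MST with degrees at most $B_v+2$. The constant two is best possible: there is a graph with three distinct costs that has no edge witness for $B\equiv4$, and in which every MST has a vertex of degree at least six.*

We prove Theorem 2 in Section 3. Its algorithmic half is a short consequence of [18]. The proof of Theorem 1 rests on the following ideas.

- We replace each edge by two opposite arcs and charge an arc only to its tail. Instead of a tree, we look for a set of arcs within the bounds that is strongly connected in every cost class.
- We prove a rank condition under which a matroid on the arcs has a strongly connected independent set (Theorem 3, Section 4). The proof uses the topological Hall theorem of Aharoni and Haxell [3] and Meshulam [16]. The way we combine it with a matroid follows Kalai and Meshulam [14]; see also Aharoni and Berger [1]. The main step is a homology bound in terms of both the strong and the weak components of a digraph. Related complexes of digraphs that are not strongly connected were studied by Björner and Welker [6] and Hultman [13].
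- Counting the chosen arcs in each class gives an *integral* division of the bounds (Theorem 4, Section 5). The top-down delegation of Ravi and Singh then loses only one.

## 2 Structure of MSTs and Witnesses

### 2.1 Decomposing MSTs into Pieces

Delete the edges that lie in no MST, and rename the remaining costs $1,\dots,k$ in increasing order. Let $G^{\le i}$ be the graph on $V$ with the edges of cost at most $i$.

For $i\ge1$ and a component $Q$ of $G^{\le i}$, define the *piece* $H_{i,Q}$ as follows. Its nodes, called *supernodes*, are the components of $G^{\le i-1}$ inside $Q$. Its edges are the edges of cost $i$ in $Q$. Each piece is a connected loopless multigraph, and each edge of $G$ belongs to exactly one piece. The following is standard; see [17, Lemma 2].

**Lemma 1.** *An edge set is an MST of $G$ if and only if it meets every piece in a spanning tree of that piece.*

Take disjoint copies of all the pieces, pick one node in each, and identify the picked nodes. Call the resulting connected multigraph $H_G$. It has edge set $E$, and by Lemma 1 its spanning trees are exactly the MSTs of $G$.

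### 2.2 Witnesses and the LP

Our examples start from a connected graph with costs 1 and 2. Adding a *job* on $\{u,v\}$ means adding a new vertex with bound 1, joined to $u$ and $v$ by edges of cost 3. In every MST this vertex is a leaf. It may be attached to either $u$ or $v$, independently of all other choices.

**Lemma 2.** *There is an instance with no degree witness whose LP is infeasible.*

*Proof.* Take edges $up,vq$ of cost 1, edges $uv,pq$ of cost 2, and a job on $\{u,v\}$. Set $B_p=1$ and $B_u=B_v=B_q=2$. Every MST satisfies
$$2\deg_T(p)+\deg_T(u)+\deg_T(v)=7>6=2B_p+B_u+B_v,$$
so the LP is infeasible.

Now fix $W$. If $v\notin W$, use $uv$ and attach the job to $v$. Then only $v$ exceeds its bound. If $v\in W$, use $pq$ and attach the job to $u$. Then only $p$ exceeds its bound, by one, while $v$ is one below its bound. In both cases $\deg_T(W)\le B(W)$. $\square$

This example also shows that Theorem 1 depends on the solutions being trees. Take $m$ copies of the edge set on the same vertices, and multiply the bounds by $m$. The sets consisting of one MST from each copy are the bases of a matroid. For every $W$, some basis has total degree on $W$ within the total bound of $W$. Yet the displayed relation shows that every basis exceeds some bound by at least $m/4$.

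## 3 A Weaker Guarantee from Edge Witnesses

Before turning to the main theorem, we prove the two halves of Theorem 2.

**Lemma 3.** *In polynomial time one can find an edge witness or an MST with degrees at most $B_v+2$.*

*Proof.* Given a feasible LP with integer bounds, the algorithm of [18] returns an MST exceeding each bound by at most one. So we are done if the LP with bounds $B_v+1$ is feasible.

Otherwise, LP duality gives $\lambda\in\mathbb R_{\ge0}^V$ such that
$$\sum_v\lambda_v\deg_T(v)>\sum_v\lambda_v(B_v+1)\quad\text{for every MST }T.\tag{1}$$
Such a $\lambda$ can be found by the ellipsoid method, with Kruskal's algorithm as the separation oracle.

For $t\ge0$ put $W_t=\{v:\lambda_v>t\}$. Let $T$ be a minimum spanning tree of $H_G$ when the edge $uv$ of $G$ has weight $\max(\lambda_u,\lambda_v)$. For every $t$, this tree has as few edges of weight greater than $t$ as possible. That is, it minimizes $\mathrm{inc}_T(W_t)$ over all MSTs of $G$.

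Suppose no $W_t$ is an edge witness. At most $|W_t|$ edges of $T$ lie inside $W_t$, so
$$\deg_T(W_t)\le \mathrm{inc}_T(W_t)+|W_t|\le B(W_t)+|W_t|.$$
Integrating over $t\ge0$ contradicts (1). Hence one of the at most $|V|$ nonempty sets $W_t$ is an edge witness, and we can test them all. $\square$

**Lemma 4.** *There is an instance with three costs and $B\equiv4$ that has no edge witness and no MST of maximum degree at most five.*

*Proof.* We first use individual bounds. A *gadget* on a hub $h$ has four further vertices $a,b,x,y$, with

- edges $ha,hb,xy$ of cost 1;
- edges $ax,by$ of cost 2;
- jobs on $\{h,a\}$, $\{h,b\}$, $\{a,x\}$ and $\{b,y\}$.

Take two gadgets sharing only $h$. Set $B_h=4$, and in each gadget set $B_a=B_b=2$ and $B_x=B_y=1$. An MST contains all edges of cost 1 and exactly one of $ax,by$ from each gadget.

*No MST has all degrees at most $B_v+1$.* Suppose $T$ does. Consider one gadget, and assume by symmetry that $ax\in T$. The edges $ha,xy,ax$ and the job on $\{a,x\}$ contribute 5 to $\deg_T(a)+\deg_T(x)$. This equals $(B_a+1)+(B_x+1)$, so the job on $\{h,a\}$ is attached to $h$. Thus each gadget contributes at least 3 to the degree of $h$. Then $\deg_T(h)\ge6$, a contradiction.

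*There is no edge witness.* Given $W$, we build an MST and charge each edge meeting $W$ to one of its ends in $W$, so that each $v$ is charged at most $B_v$ times. A job edge is charged to the vertex it is attached to if that vertex is in $W$, and otherwise to the job vertex. In what follows, edges that do not meet $W$ are left uncharged.

If $h\in W$, charge $ha,hb$ to $h$ and attach the jobs on $\{h,a\},\{h,b\}$ to $a,b$. If $h\notin W$, charge $ha,hb$ to $a,b$ and attach these jobs to $h$. Over the two gadgets, $h$ is charged at most four times. Each of $a,b,x,y$ still has a unit to spare, and we finish each gadget as follows.

- If $x,y\in W$, use $ax$. Charge it to $x$, charge $xy$ to $y$, and attach the remaining two jobs to $a$ and $b$.
- Otherwise, by symmetry, $x\notin W$. Use $ax$. Charge it to $a$, charge $xy$ to $y$, and attach the remaining two jobs to $x$ and $b$.

In both cases $\mathrm{inc}_T(W)\le B(W)$.

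Finally, attach $4-B_v$ new leaves by edges of cost 1 to each $v\in\{a,b,x,y\}$ in both gadgets, and raise every bound to 4. Charge a new edge to $v$ if $v\in W$, and otherwise to its leaf. There is still no edge witness, and every MST now has a vertex of degree at least six. $\square$

## 4 A Rank Condition for Strong Connectivity

In this section $H$ is any connected loopless multigraph with node set $U$. Let $D$ be the set of arcs obtained by replacing each edge with two opposite arcs. For a spanning tree $T$, let $D(T)$ consist of both arcs of every edge of $T$. An arc set $A$ is *strong* if the digraph $(U,A)$ is strongly connected.

**Theorem 3.** *Let $N$ be a matroid on $D$ with rank function $\rho$. Suppose that for every $X\subseteq D$ some spanning tree $T$ of $H$ satisfies $|D(T)\cap X|\le\rho(X)$. Then some independent set of $N$ is strong.*

### 4.1 Topological Tools

A *complex* is a nonempty family of subsets of a finite set, closed under taking subsets. We use reduced homology over $\mathbb R$. Let $\eta(K)$ be the least $j\ge0$ with $\tilde H_{j-1}(K)\ne0$, or $\infty$ if there is none. Thus $\eta(K)\ge m$ means that $\tilde H_i(K)=0$ for all $i\le m-2$. Note that $\eta(\{\emptyset\})=0$.

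We write $K[X]$ for the complex of faces contained in $X$, and $K-a$ for the complex of faces avoiding $a$. If $\{a\}\in K$, the link of $a$ is $\mathrm{lk}(a)=\{Y\in K-a:Y\cup\{a\}\in K\}$.

We use six known facts. For the first three, see [4].

**(F1)** The join of complexes $K,L$ on disjoint sets satisfies $\eta(K*L)\ge\eta(K)+\eta(L)$.

**(F2)** The independent sets of a matroid of rank $m$ form a complex with $\eta\ge m$.

**(F3)** (Mayer–Vietoris.) If $\{a\}\in K$, then $\eta(K)\ge\min\{\eta(K-a),\ \eta(\mathrm{lk}(a))+1\}$.

**(F4)** (Alexander duality [5].) Let $K\ne2^X$ be a complex on $X$, and let $K^*=\{Y\subseteq X:X\setminus Y\notin K\}$. Then $\dim\tilde H_i(K^*)=\dim\tilde H_{|X|-i-3}(K)$.

**(F5)** (See [19].) Let $P_a$, $a\in X$, be finitely many compact convex subsets of $\mathbb R^d$. Their *nerve* consists of $\emptyset$ and the sets $S\subseteq X$ with $\bigcap_{a\in S}P_a\ne\emptyset$. It has $\tilde H_j=0$ for all $j\ge d$.

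**(F6)** (Topological Hall theorem [3,16], in the form of [2, Proposition 5.1].) Let the ground set of a complex $Z$ be partitioned into classes. Suppose that $\eta(Z[R])\ge j$ whenever $R$ is a union of $j\ge1$ classes. Then some face of $Z$ contains exactly one element of every class.

### 4.2 The Complex of Removable Arcs

For an arc set $F$, let $s(F)$ and $w(F)$ be the numbers of strongly and weakly connected components of $(U,F)$. Put
$$\mu(F)=(s(F)-1)+(w(F)-1).$$

**Lemma 5.** *For every $X\subseteq D$ and every spanning tree $T$, we have $|D(T)\cap X|\ge\mu(D\setminus X)$.*

*Proof.* Let $F=D\setminus X$. At least $s(F)-1$ edges of $T$ join different strong components of $F$, and each of them has an arc in $X$. At least $w(F)-1$ of these edges join different weak components, and each of those has both arcs in $X$. $\square$

For disjoint arc sets $F,X$ such that $F\cup X$ is strong, define the complex
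$$C(F,X)=\{Y\subseteq X:\ F\cup(X\setminus Y)\text{ is strong}\}.$$
Its faces are the subsets of $X$ that can be removed without losing strong connectivity.

**Lemma 6.** *If $w(F)=1$, then $\eta(C(F,X))\ge|X|-s(F)+1$.*

*Proof.* Write $s=s(F)$. If $s=1$, then $C(F,X)=2^X$. This complex has $\eta=\infty$ when $X\neq\emptyset$ and $\eta=0$ when $X=\emptyset$, so the bound holds.

Assume $s\ge2$. For $\pi\in\mathbb R^U$ and an arc $a$ from $u$ to $v$, put $\partial_a\pi=\pi(v)-\pi(u)$. Fix a node $u_0$ and define
$$P=\Big\{\pi\in\mathbb R^U:\ \pi(u_0)=0,\quad \partial_a\pi\ge0\ \ \forall a\in F,\quad \sum_{a\in F}\partial_a\pi=1\Big\}.$$
For $a\in X$, let $P_a=\{\pi\in P:\partial_a\pi\ge0\}$. On $P$ we have $0\le\partial_a\pi\le1$ for all $a\in F$. Since $F$ is weakly connected, $P$ and all the $P_a$ are compact convex sets.

We claim that, for $S\subseteq X$, the set $F\cup S$ fails to be strong exactly when some $\pi\in P$ lies in $P_a$ for all $a\in S$.

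If $F\cup S$ is strong, a function that is nondecreasing along its arcs is constant, and so is not in $P$. If $F\cup S$ is not strong, some nonempty $U'\subsetneq U$ has no arc of $F\cup S$ leaving it. The indicator function of $U'$ is then nondecreasing along $F\cup S$. As $F$ is weakly connected, some arc of $F$ enters $U'$. After subtracting a constant and scaling by a positive number, the indicator becomes the required $\pi$. This proves the claim.

Taking $S=\emptyset$ shows that $P\ne\emptyset$. Every $\pi\in P$ is constant on the strong components of $F$ and vanishes at $u_0$. Such functions form a linear space of dimension $s-1$. The equation $\sum_{a\in F}\partial_a\pi=1$ therefore confines $P$ to an affine space of dimension $s-2$.

By the claim, the nerve of the sets $P_a$ is
$$K=\{S\subseteq X: F\cup S\text{ is not strong}\}.$$
By (F5), $\tilde H_j(K)=0$ for $j\ge s-2$. We have $X\notin K$ and $K^*=C(F,X)$. So (F4) gives $\tilde H_i(C(F,X))=0$ whenever $|X|-i-3\ge s-2$, that is, for all $i\le|X|-s-1$. This is the stated bound. $\square$

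**Lemma 7.** *Whenever $C(F,X)$ is defined, $\eta(C(F,X))\ge|X|-\mu(F)$.*

*Proof.* We use induction on $|X|$. Lemma 6 covers the case $w(F)=1$, which includes $X=\emptyset$.

Suppose $w(F)\ge2$, and write $C=C(F,X)$ and $m=|X|-\mu(F)$. Since $F\cup X$ is strong, some $a\in X$ joins two weak components of $F$. Then $\mu(F+a)\le\mu(F)-1$. As $C-a=C(F+a,X-a)$, induction gives
$$\eta(C-a)\ge(|X|-1)-(\mu(F)-1)=m.$$

If $\{a\}\notin C$, then $C=C-a$ and we are done. Otherwise $F\cup(X-a)$ is strong and $\mathrm{lk}(a)=C(F,X-a)$. Induction gives $\eta(\mathrm{lk}(a))\ge m-1$, and (F3) gives $\eta(C)\ge m$. $\square$

We can now prove the rank condition.

*Proof of Theorem 3.* Since $H$ is connected, $D$ is strong. Let $C=C(\emptyset,D)$, and let $I$ be the complex of independent sets of $N$. Place $C$ and $I$ on two disjoint copies of $D$, and let $Z=C*I$. The two copies of each arc form one class.

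For $X\subseteq D$, the union of the classes of the arcs in $X$ induces the complex $C[X]*I[X]$. Moreover, $C[X]=C(D\setminus X,X)$. By (F1), (F2) and Lemma 7,
$$\eta(C[X]*I[X])\ \ge\ |X|-\mu(D\setminus X)+\rho(X).$$
The hypothesis and Lemma 5 give $\rho(X)\ge\mu(D\setminus X)$. So the right-hand side is at least $|X|$.

By (F6), some face of $Z$ contains exactly one copy of every arc. This face partitions $D$ into a set $Y\in C$ and a set $A\in I$. The set $A=D\setminus Y$ is both independent and strong. $\square$

## 5 Delegating Vertices Using Integral Bounds

We return to the MDMST instance and apply Theorem 3 to $H=H_G$. An arc of $H_G$ is an edge of $G$ together with a direction. It therefore has a *tail* and a *head* in $V$, and we use these two words in that sense.

**Lemma 8.** *If there is no degree witness, then there is an arc set $A$ such that*

1. *each $v\in V$ is the tail of at most $B_v$ arcs of $A$;*
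2. *the arcs of $A$ in each piece strongly connect the supernodes of that piece.*

*Proof.* For $X\subseteq D$, let $X_v$ be the set of arcs of $X$ with tail $v$. Let $N$ be the partition matroid with rank function $\rho(X)=\sum_v\min(B_v,|X_v|)$.

Given $X$, put $W=\{v:|X_v|>B_v\}$. Since $W$ is not a degree witness, some MST $T$ has $\deg_T(W)\le B(W)$. This $T$ is a spanning tree of $H_G$, and exactly $\deg_T(v)$ arcs of $D(T)$ have tail $v$. Hence
$$|D(T)\cap X|\le\deg_T(W)+\sum_{v\notin W}|X_v|\le B(W)+\sum_{v\notin W}|X_v|=\rho(X).$$

Theorem 3 gives a strong independent set $A$. Independence is property 1. Property 2 holds because a simple path in $H_G$ between two nodes of a piece stays inside that piece. $\square$

This yields an integral division of the bounds under which every cost class has a strong solution in the sense of [17, Theorem 5].

**Theorem 4.** *Suppose there is no degree witness. Then there are integers $B_v^i\ge0$ with $\sum_{i=1}^kB_v^i\le B_v$ for all $v$ and with the following property. For every piece $H_{i,Q}$ and every supernode $R$ of it, the piece has a spanning tree $M$ such that*

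1. *$\deg_M(v)\le B_v^i$ for all $v\in R$;*
2. *in every other supernode, at most one vertex $v$ has $\deg_M(v)>B_v^i$, and its excess is one.*

*Proof.* Take $A$ from Lemma 8, and let $B_v^i$ be the number of arcs of $A$ with tail $v$ and cost $i$. The arcs of $A$ in the piece contain a spanning arborescence directed away from $R$. Let $M$ be its set of underlying edges.

A vertex $v$ is the tail of at most $B_v^i$ arcs of this arborescence. No arc has its head in $R$, and exactly one arc has its head in each other supernode. Both properties follow. $\square$

It remains to combine the classes. We use the top-down delegation of [17], which takes a simple form in terms of arcs.

*Proof of Theorem 1.* Take $A$ from Lemma 8. For a component $Q$ of $G^{\le i}$ and a vertex $r\in Q$, define the following procedure.

**Procedure Delegate$(i,Q,r)$**

1. If $i=0$, return the empty set.
2. Among the arcs of $A$ in $H_{i,Q}$, choose a spanning arborescence $M$ directed away from the supernode containing $r$.
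3. For each supernode $R$, define its *delegate* $r_R$. It is $r$ if $r\in R$, and otherwise it is the head of the arc of $M$ entering $R$.
4. Return the union of $M$ and the sets Delegate$(i-1,R,r_R)$ over all supernodes $R$.

We claim that the output is a subset of $A$ that forms an arborescence on the vertices of $Q$, rooted at $r$. This is clear for $i=0$. For $i\ge1$, each supernode $R$ is spanned, by induction, by an arborescence rooted at $r_R$. The arcs of $M$ give one entering arc to each delegate other than $r$, and none to any other vertex. Every vertex is reachable from $r$, by induction on the depth of its supernode in $M$. This proves the claim.

Let $T$ be the tree underlying Delegate$(k,V,r)$. The recursion visits every piece once and selects a spanning tree of it, so $T$ is an MST by Lemma 1.

The arcs from $v$ to its children lie in $A$, so $v$ has at most $B_v$ children. Every vertex other than $r$ has one further edge, to its parent. Thus $\deg_T(r)\le B_r$ and $\deg_T(v)\le B_v+1$ for all $v$. $\square$

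The division in Theorem 4 need not be feasible for the LPs of the individual classes. Take edges $ab,xy$ of cost 1, edges $ax,by$ of cost 2, and jobs on $\{a,x\}$ and $\{b,y\}$. Give $a,b,x,y$ the bound 2. The LP is feasible, with value $1/2$ on all edges of costs 2 and 3. An integral division feasible for classes 1 and 2 must exhaust the bounds of both $a,x$ or both $b,y$, which leaves nothing for one of the jobs. Theorem 4 can instead give the class 2 units to $a$ and $y$. No MST respects the bounds in this example, so the additive one in Theorem 1 is necessary.

Theorem 3 allows any matroid, so the argument also applies when each vertex carries a matroid on its incident edges, as in Zenklusen [21]. If a convex combination of MSTs satisfies all the rank constraints of these matroids, averaging verifies the hypothesis of Theorem 3 for their direct sum. Some rooted MST is then independent at each vertex once the edge to the parent is ignored.

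Two questions remain. We do not know how to find, in polynomial time, either a degree witness or the tree of Theorem 1. We also do not know whether the gap of edge witnesses is one or two when there are exactly two distinct costs.
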